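# THE OPTIMAL REFLECTION AT AN ENDPOINT AND THE EXACT PRICE OF REMOVING BOUNDARY EFFECTS IN SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best way to reflect data across a known endpoint when the density has $m$ square integrable derivatives. On a half-line, a reflection multiplies the variance constant of a linear estimator by at most $1+V$ and its maximal squared bias by at most $1+B$. We find all pairs $(V,B)$ that can be guaranteed for every linear estimator. Their frontier $V=V_m(B)$ is given by the largest eigenvalue of an explicit $m\times m$ matrix. Each point of it is attained by exactly one reflection, which is explicit and does not depend on the kernel or the bandwidth.

The same frontier governs nonlinear and randomized corrections. Let $m\ge2$, and consider a Sobolev ball of densities on $[0,1]$ with a positive lower bound. If $\theta<1/(1+V_m(B))$, then $n$ observations can be converted, with vanishing total variation error, into $\theta n$ observations from an extension to a slightly larger interval whose squared Sobolev bound is multiplied by $1+B$. If $\theta>1/(1+V_m(B))$, they cannot. Finally, we characterize the log-convex sequences of bounds that one linear reflection can satisfy, up to a constant, for all orders at once.

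*2020 Mathematics Subject Classification.* 62G05, 62G07, 62B15, 46E35.

*Key words and phrases.* Boundary effects, generalized reflection, pseudo-data, Sobolev extension, Nevanlinna–Pick interpolation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$ with distribution function $F$. Given a kernel $k$ with primitive $K$, the classical estimators

$$f_n(x)=\frac1{nh}\sum_{i=1}^n k\Big(\frac{x-X_i}h\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\tag{1.1}$$

are averages of the form $n^{-1}\sum w(X_i)$. Suppose that the support is $[0,\infty)$ and $f(0)>0$. Near $0$, part of the weight $w$ falls where there are no data. The bias of $f_n$ then does not vanish, and that of $F_n$ is of order $h$.

One remedy is to redesign the weight for each target and each point; see Cheng, Fan and Marron [4] and Tenreiro [18]. Another is to keep the estimator and supply the missing data. Schuster [15] used the mirror image of the sample, and Cowling and Hall [5] generated pseudo-data. Zhang, Karunamuni and Jones [19] and Karunamuni and Alberts [11] reflected a transformation of the sample. Mynbaev and Martins-Filho [13] used the higher order reflections of Hestenes [8]. Almi and Sayah [1] applied transformation and reflection to $F_n$ at the right endpoint. They observed that many transformations are admissible, and selected one by simulation.

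The appeal of the second remedy is that one operation on the data might serve every estimator. This raises two questions. Which reflection is best? What must any such operation cost? We answer both for Sobolev classes of every integer order $m$.

- Theorem 2.1 gives, on the half-line, the exact trade-off between inflation of the variance and inflation of the bias. A unique reflection attains each optimal pair. No better pair can be guaranteed for all linear estimators, even if the correction is redesigned for each target, kernel and bandwidth.
- Theorem 2.2 concerns densities on $[0,1]$ that are bounded below, with $m\ge2$. The same trade-off gives the exact fraction of the sample size that survives when an arbitrary randomized procedure removes the boundary.
- Theorems 2.3 and 2.4 concern high orders. With a fixed variance factor, the best bound $C_m$ for the $m$-th derivative has $C_m^{1/m}\asymp m^2$. No single linear reflection achieves this for all $m$. One can achieve $m^2(\log m)^{2+\varepsilon}$, but not $m^2(\log m)^2$.

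The closest earlier work is that of Kalyabin [9], who found the extension operator of least norm for the single norm $(\|f\|^2+\|f^{(m)}\|^2)^{1/2}$ on a half-line. The minimal extension depends only on the derivatives of $f$ at the endpoint. It is therefore unbounded on $L^2$ and cannot be applied to noisy data, and it changes with the scale. We need one operator that controls the two norms separately. The energy formula (2.8) below is essentially contained in [9, 10], and we include a short proof. That inequalities valid at each scale can produce one operator for two Hilbert norms is familiar from Ameur's theorem [2]; our construction is direct. Epstein, Fryklund and Jiang [6] optimized finite Hestenes formulas for the $\ell^1$ norm of their weights. Reflections of infinite order are due to Seeley [16] and Stein [17, Ch. VI]. Stein's weight gives bounds with $C_m^{1/m}$ of order $m^4$.

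Section 2 contains the assumptions, the results and their proofs. Section 3 compares the optimal reflection of order two with classical ones, and Section 4 concludes.

## 2. ASSUMPTIONS AND MAIN RESULTS

We write $\|\cdot\|$ for the $L^2$ norm on the domain of a function, and $\|\cdot\|_I$ for the norm on an interval $I$. The space $W^m(I)$ consists of the real $f\in L^2(I)$ with $f^{(m)}\in L^2(I)$, and $W^m=W^m(0,\infty)$. We call $r\in W^m$ a *mirror* of $f\in W^m$ if

$$r^{(k)}(0)=(-1)^kf^{(k)}(0),\qquad 0\le k<m.$$

Equivalently, $f(x)$ for $x>0$ and $r(-x)$ for $x<0$ join into a function in $W^m(\mathbb R)$. The following two assumptions will be used.

- $A_1$: $E$ is a linear operator on $L^2(0,\infty)$, $Ef$ is a mirror of $f$ for every $f\in W^m$, and
$$\|Ef\|^2\le V\|f\|^2,\qquad \|(Ef)^{(m)}\|^2\le B\|f^{(m)}\|^2.\tag{2.1}$$
We then call $E$ a *reflection of order $m$ with constants $(V,B)$*.
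- $A_2$: $m\ge2$, and $f\in W^m(0,1)$ is a probability density with $f\ge a$ and $\|f^{(m)}\|\le L$. Here $0<a<1$ and $L>0$ are fixed.

Put $\alpha=\pi/(2m)$ and $c_k=\prod_{l=1}^k\cot(\alpha l)$, with $c_0=1$. For $s>0$, let $\lambda(s)$ be the largest eigenvalue of the matrix

$$H(s)=\left(\frac{c_jc_k\,s^{-(j+k+1)/2}}{\sin\alpha(j+k+1)}\right)_{0\le j,k<m}.\tag{2.2}$$

**Remark 2.1.** The entries of $H(s)$ are positive. Hence $\lambda(s)$ decreases strictly from $\infty$ to $0$, while $s^m\lambda(s)$ increases strictly from $0$ to $\infty$. The equations

$$V=\lambda(s)^2,\qquad B=s^{2m}\lambda(s)^2\tag{2.3}$$

therefore define a continuous decreasing function $V=V_m(B)$ on $(0,\infty)$.

### 2.1. Optimal Reflection Estimator

Let the target $T$ be a continuous linear functional on $W^m$, such as $f(x)$ or $F(x)=\int_0^xf$. For weights $w\in L^2(\mathbb R)$ and $v\in L^2(0,\infty)$, the maximal biases without and with a boundary are

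$$b(w)=\sup\Big\{\Big|\int_{\mathbb R}wg-T(g|_{(0,\infty)})\Big|:\ g\in W^m(\mathbb R),\ \|g^{(m)}\|\le1\Big\},$$

$$b_+(v)=\sup\Big\{\Big|\int_0^\infty vf-Tf\Big|:\ f\in W^m,\ \|f^{(m)}\|\le1\Big\}.$$

The variance of $n^{-1}\sum v(X_i)$ is at most $n^{-1}\|v\|^2\sup f$, and we call $\|v\|^2$ its variance constant. Given a reflection $E$, the corrected version of $n^{-1}\sum w(X_i)$ uses the weight

$$v=w_++E^*w_-,\qquad w_\pm(x)=w(\pm x),\quad x>0.\tag{2.4}$$

We describe the optimal $E$ through the Mellin transform $f^\sharp(z)=\int_0^\infty f(x)x^{-z-1}dx$. Up to a constant, this is a unitary map from $L^2(0,\infty)$ onto $L^2$ of the line $\operatorname{Re}z=-1/2$. Let $e$ be an eigenvector of $H(s)$ for $\lambda(s)$ with positive entries, and put $\zeta_k=k+1/2$. Define

$$P(\zeta)=\sum_{k=0}^{m-1}c_ks^{-\zeta_k/2}e_k\prod_{l\ne k}\sin\alpha(\zeta+\zeta_l),$$

where $l$ runs over $0,\dots,m-1$, and

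$$(E_sf)^\sharp=Mf^\sharp,\qquad M(z)=\lambda(s)\,s^{\zeta}\,\frac{P(-\zeta)}{P(\zeta)},\quad \zeta=z+\tfrac12.\tag{2.5}$$

**Theorem 2.1.** *Let $m\ge1$ and $V,B>0$. The following statements are equivalent.*

*(a) $V\ge V_m(B)$.*

*(b) There is a reflection of order $m$ with constants $(V,B)$.*

*(c) Every $f\in W^m$ has a mirror $r$ with*
$$\|r\|^2/V+\|r^{(m)}\|^2/B\le\|f\|^2+\|f^{(m)}\|^2.$$

*(d) For every target $T$ and every $w$ with $b(w)<\infty$, there is $v$ with*
$$\|v\|^2\le(1+V)\|w\|^2,\qquad b_+(v)^2\le(1+B)\,b(w)^2.$$

*In (d) one can take (2.4), with any reflection from (b). If $V=V_m(B)$, the reflection in (b) is unique. It is $E_s$, with $s$ given by (2.3), and both inequalities in (2.1) are then equalities for every $f$.*

*Proof.* **Step 1: an interpolation formula.** Write $H=H(1)$, $D=\operatorname{diag}((-1)^k)$ and

$$\sigma=\prod_{l=1}^{m-1}\sin\alpha l=\prod_{l=1}^{m-1}\cos\alpha l.$$

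Since $\sin\alpha(m\pm l)=\cos\alpha l$, we have for $0\le k<m$

$$\prod_{l=0}^{m-1}\sin\alpha(k+l+1)=\sigma c_k,\qquad \prod_{l\ne k}\sin\alpha(l-k)=\frac{(-1)^k\sigma}{c_k}.\tag{2.6}$$

Let $\mathcal T$ be the span of the functions $e^{i(2l+1-m)\alpha z}$, $0\le l<m$. It consists of the homogeneous polynomials of degree $m-1$ in $\cos\alpha z$ and $\sin\alpha z$. Every $y\in\mathcal T$ satisfies Lagrange's formula

$$y(z)=\sum_{j=0}^{m-1}y(j)\prod_{l\ne j}\frac{\sin\alpha(z-l)}{\sin\alpha(j-l)}.$$

Taking $z=2m-1-k$ and using (2.6), we obtain

$$y(2m-1-k)=(-1)^{m-1}\sum_{j=0}^{m-1}H_{kj}(-1)^jy(j),\qquad 0\le k<m.\tag{2.7}$$

The function $y(2m-1-\cdot)$ also lies in $\mathcal T$. Applying (2.7) twice gives $(HD)^2=I$, that is, $H^{-1}=DHD$.

**Step 2: (a) is equivalent to (c).** We claim that, for $p\in\mathbb R^m$,

$$\min\big\{\|u\|^2+\|u^{(m)}\|^2:\ u\in W^m,\ u^{(k)}(0)=p_k\text{ for }k<m\big\}=p^\top Hp.\tag{2.8}$$

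The decaying solutions of $(-1)^mu^{(2m)}+u=0$ are the combinations of the functions $e^{-\omega_lx}$, where $\omega_l=e^{i(2l+1-m)\alpha}$ and $0\le l<m$. Exactly one of them has the prescribed derivatives. Integration by parts shows that it is the unique minimizer and that

$$\|u\|^2+\|u^{(m)}\|^2=\sum_{k<m}(-1)^{m-k}u^{(2m-1-k)}(0)\,p_k.$$

There is $y\in\mathcal T$ with $y(j)=(-1)^ju^{(j)}(0)$ for all $j\ge0$. By (2.7), $u^{(2m-1-k)}(0)=(-1)^{m-k}(Hp)_k$. This proves (2.8), and shows that $H$ is positive definite.

Now put $s=(B/V)^{1/(2m)}$ and $S=\operatorname{diag}(s^{\zeta_k})$. Suppose that $f$ has derivatives $p_k$ at $0$. Substituting $r(x)=u(sx)$ in (2.8), the minimum of $\|r\|^2+s^{-2m}\|r^{(m)}\|^2$ over the mirrors of $f$ is $p^\top DS^{-1}HS^{-1}Dp$. Thus (c) is equivalent to

$$p^\top DS^{-1}HS^{-1}Dp\le V\,p^\top Hp\qquad\text{for all }p\in\mathbb R^m.\tag{2.9}$$

By Step 1,

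$$H^{-1}DS^{-1}HS^{-1}D=D(HS^{-1})^2D.$$

This matrix is similar to $H(s)^2$, because $H(s)=S^{-1/2}HS^{-1/2}$. Hence (2.9) says that $V\ge\lambda(s)^2$, or equivalently $B\ge s^{2m}\lambda(s)^2$. By Remark 2.1, this is (a).

**Step 3: the multiplier.** Fix any $s>0$ and write $\lambda=\lambda(s)$. From (2.6) and $H(s)e=\lambda e$,

$$P(\zeta_j)=\sigma\lambda s^{\zeta_j/2}e_j,\qquad P(-\zeta_j)=(-1)^j\sigma s^{-\zeta_j/2}e_j.$$

Therefore

$$M(j)=(-1)^j,\qquad 0\le j<m.\tag{2.10}$$

The values $P(-\zeta_j)$ alternate in sign. So $P(-\zeta)$ has a zero $\xi_i\in(i-\frac12,i+\frac12)$ for each $i=1,\dots,m-1$. Since $P\in\mathcal T$, these zeros determine $P$ up to a constant, and

$$M(z)=\lambda s^\zeta\prod_{i=1}^{m-1}\frac{\sin\alpha(\xi_i-\zeta)}{\sin\alpha(\xi_i+\zeta)}.\tag{2.11}$$

Thus $M$ is holomorphic and bounded for $-\frac14\le\operatorname{Re}\zeta\le m+\frac14$, and it is real on the real axis. Each quotient in (2.11) has modulus one on the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=m$. Hence $|M|=\lambda$ on the first line and $|M|=\lambda s^m$ on the second. The product is the extremal Blaschke product of the Nevanlinna–Pick problem (2.10) in a strip; see [7, Ch. I] for the general theory.

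**Step 4: (a) implies (b).** Let $f$ be smooth on $[0,\infty)$ with bounded support. Such functions are dense in $W^m$. The transform $f^\sharp$ continues meromorphically, with at most simple poles at $k=0,1,\dots$ and residues $-f^{(k)}(0)/k!$. It decreases rapidly in vertical strips, and

$$(f^{(k)})^\sharp(z-k)=z(z-1)\cdots(z-k+1)f^\sharp(z).\tag{2.12}$$

Shift the line in the inversion formula from $\operatorname{Re}z=-1/2$ to $\operatorname{Re}z=m-1/2$. This gives

$$E_sf(x)=\sum_{k<m}M(k)\frac{f^{(k)}(0)}{k!}x^k+\frac1{2\pi i}\int_{\operatorname{Re}z=m-1/2}M(z)f^\sharp(z)x^z\,dz.$$

For $k<m$, the $k$-th derivative of the integral is $O(x^{m-k-1/2})$. By (2.10), $E_sf$ has the derivatives at $0$ required of a mirror. Differentiating $m$ times and using (2.12), we get

$$(E_sf)^{(m)}=Gf^{(m)},\tag{2.13}$$

where $G$ is the operator with Mellin multiplier $M(z+m)$. Step 3 and Plancherel's identity give

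$$\|E_sf\|=\lambda\|f\|,\qquad \|(E_sf)^{(m)}\|=\lambda s^m\|f^{(m)}\|.$$

These conclusions extend by density. Choosing $s$ with $s^{2m}\lambda(s)^2=B$ proves (b).

**Step 5: (b) implies (d), and (d) implies (c).** Let $g$ be the extension of $f$ given by $g(-x)=Ef(x)$, and let $v$ be given by (2.4). Then $\int vf=\int wg$, and

$$\|g\|^2\le(1+V)\|f\|^2,\qquad \|g^{(m)}\|^2\le(1+B)\|f^{(m)}\|^2.$$

This gives (d).

Now assume (d) and fix $f\in W^m$. Give $W^m(\mathbb R)$ the Hilbert norm defined by $|g|_*^2=\|g\|^2/V+\|g^{(m)}\|^2/B$. Let $g$ be the extension of $f$ of least norm. It is orthogonal to all functions that vanish on $(0,\infty)$. Hence

$$T(\varphi|_{(0,\infty)})=\langle g,\varphi\rangle_*$$

defines a continuous functional on $W^m$. For $w=g/V$ we have $b(w)\le\|g^{(m)}\|/B$. With $v$ from (d), the Cauchy–Schwarz inequality gives

$$|g|_*^2=Tf\le\|v\|\|f\|+b_+(v)\|f^{(m)}\|\le|g|_*\Big(\frac{1+V}V\|f\|^2+\frac{1+B}B\|f^{(m)}\|^2\Big)^{1/2}.$$

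Divide by $|g|_*$, square, and subtract the contribution of $(0,\infty)$ to $|g|_*^2$. The result is (c), with $r(x)=g(-x)$.

**Step 6: uniqueness.** Let $V=V_m(B)$. Choose $p\ne0$ giving equality in (2.9), and let $u$ be the minimizer in (2.8). If $E$ satisfies $A_1$, then

$$\|Eu\|^2+s^{-2m}\|(Eu)^{(m)}\|^2\le Vp^\top Hp.$$

The right side is the minimum over all mirrors of $u$, so $Eu$ is the unique minimizing mirror.

Put $U_tf(x)=f(tx)$. The operator $U_t^{-1}EU_t$ also satisfies $A_1$, so $EU_tu$ is determined for every $t>0$. The transform $u^\sharp$ is holomorphic for $\operatorname{Re}z<0$ and is not identically zero. It is therefore nonzero almost everywhere on $\operatorname{Re}z=-1/2$. By Wiener's $L^2$ theorem, the functions $U_tu$ span a dense subspace of $L^2(0,\infty)$. Hence $E=E_s$. □

**Remark 2.2.** For $m=1$ we recover the stretched mirror $E_sf(x)=f(sx)$ and the frontier $VB=1$. For every $m$, the operator $E_s/\lambda(s)$ is unitary, so the optimal reflection sends white noise to white noise.

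To write it without transforms, expand the product in (2.11) as a constant plus a combination of the functions $\cot\alpha(\zeta+\xi_i)$. Then use $\mathrm{p.v.}\int_0^\infty t^{\nu-1}(1-t^{2m})^{-1}dt=\alpha\cot\alpha\nu$, valid for $0<\operatorname{Re}\nu<2m$. For smooth $f$ of bounded support this gives, with real constants $\gamma_i$,

$$E_sf(x)=\gamma_0f(sx)+\sum_{i=1}^{m-1}\gamma_i\ \mathrm{p.v.}\!\int_0^\infty f(sxt)\frac{t^{\xi_i-1/2}}{1-t^{2m}}\,dt.$$

### 2.2. Exact Size of a Boundary-Free Pseudo-Sample

We now allow an arbitrary randomized transformation of the data. We ask that its output behave like a sample from a density that is smooth across both endpoints. Any procedure designed for interior points, including (1.1), can then be applied to the output.

Fix $B>0$ and $0<\delta\le1$, and put $J=(-\delta,1+\delta)$. For $f$ satisfying $A_2$, let $\mathcal G(f)$ be the set of densities $g=\tilde f/\int_J\tilde f$, where

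$$\tilde f\in W^m(J),\qquad\tilde f\ge0,\qquad \tilde f=f\text{ on }(0,1),\qquad \|\tilde f^{(m)}\|^2\le(1+B)L^2.$$

For $\theta>0$ and $N=\lfloor\theta n\rfloor$, define

$$\Delta_n=\inf_{\mathcal K}\ \sup_f\ \inf_\mu\ \mathrm{TV}\Big(\mathcal KP_f^n,\ \int P_g^N\,\mu(dg)\Big).$$

Here $P_f^n$ is the law of a sample of size $n$ from $f$, and $\mathcal K$ ranges over Markov kernels from $[0,1]^n$ to $J^N$. The supremum is over the class $A_2$. The measure $\mu$ ranges over probability measures on $\mathcal G(f)$, so the extension may be random.

**Theorem 2.2.** *Under $A_2$, put $\theta^*=1/(1+V_m(B))$.*

*(i) If $\theta<\theta^*$, then $\Delta_n\to0$ for every sufficiently small $\delta$. A nonrandom extension suffices.*

*(ii) If $\theta>\theta^*$, then $\liminf\Delta_n>0$ for every sufficiently small $\delta$.*

For (i) we use the following theorem of Nussbaum [14]. Consider a class of densities on a bounded interval that are uniformly bounded below by a positive constant and uniformly Hölder with an exponent greater than $1/2$. A sample of size $n$ from $f$ and the white noise observation

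$$dZ=\sqrt f\,dx+(2\sqrt n)^{-1}dW$$

can each be transformed into the other by a Markov kernel, with total variation error tending to zero uniformly over the class. We say that $Z$ has *drift* $\sqrt f$ and *precision* $n$.

*Proof of (i).* Choose $B'<B$ such that $V'=V_m(B')$ satisfies $\theta(1+V')<1$. Let $E$ be the optimal reflection for $(V',B')$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Define $R:L^2(0,1)\to L^2(J)$ by $Ru=u$ on $(0,1)$ and

$$Ru(-x)=E(\chi u)(x),\qquad Ru(1+x)=E\big(\chi\,u(1-\cdot)\big)(x),\qquad 0<x<\delta.$$

Then $\|R\|^2\le1+V'$. Put $u=\sqrt f$, $\tilde u=Ru$ and $\tilde f=\tilde u^2$.

We first check that $\tilde f$ is an admissible extension. Under $A_2$, the functions $\chi u$ and $E(\chi u)$ stay in a bounded subset of $W^m$. Their derivatives of order less than $m$ are therefore uniformly bounded. In particular, $\tilde u$ is uniformly Lipschitz, and $\tilde u\ge\sqrt a/2$ for small $\delta$. For either function $v=\chi u$ or $v=E(\chi u)$, Leibniz's rule gives

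$$\|(v^2)^{(m)}\|_{(0,t)}=2u(0)\|v^{(m)}\|_{(0,t)}+O(\sqrt t),\tag{2.14}$$

uniformly in $f$.

The multiplier of the operator $G$ in (2.13) is holomorphic and bounded for $-1/2\le\operatorname{Re}z\le-1/4$. Shifting the line of integration gives $\|x^{-1/4}G\varphi\|\le C\|x^{-1/4}\varphi\|$ for $\varphi\in L^2$ vanishing near $0$. If $\varphi$ is supported in $[\sqrt\delta,\infty)$, it follows that

$$\|G\varphi\|_{(0,\delta)}\le C\delta^{1/8}\|\varphi\|.$$

Split $(\chi u)^{(m)}$ at $\sqrt\delta$, and use $\|G\|=\sqrt{B'}$ and (2.14). We obtain

$$\|\tilde f^{(m)}\|_{(-\delta,0)}\le\sqrt{B'}\,\|f^{(m)}\|_{(0,\sqrt\delta)}+O(\delta^{1/8}).$$

The same holds at the other endpoint. Thus $\|\tilde f^{(m)}\|^2\le(1+B')L^2+O(\delta^{1/8})$. For small $\delta$, the density $g=\tilde f/\int\tilde f$ belongs to $\mathcal G(f)$ for every $f$.

We now construct the kernel. By Nussbaum's theorem, we may start from white noise $Z$ with drift $u$ and precision $n$. The process $RZ$ has mean $\tilde u$ and covariance at most $(1+V')I/(4n)$. Adding independent Gaussian noise turns it into white noise on $J$ with drift $\tilde u$ and precision $n'=n/(1+V')$. Split this into independent observations $Z_1$ and $Z_2$ with the same drift and with precisions $n'-N\asymp n$ and $N$.

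It remains to normalize the drift. Write $\tilde u=c\sqrt g$, where $c=\|\tilde u\|\ge1$ is unknown. A histogram estimator $\hat u$ based on $Z_1$ satisfies $\mathbb E\|\hat u-\tilde u\|^2\le Cn^{-2/3}$. Put $\hat c=\max(1,\|\hat u\|)$ and $\eta=\hat u/\|\hat u\|$, and let $\Pi$ be the projection onto the orthogonal complement of $\eta$. Form

$$\eta+\hat c^{-1}\Pi Z_2,$$

and add Gaussian noise to bring its conditional covariance, given $Z_1$, up to $I/(4N)$. Its conditional mean differs from $\sqrt g$ by

$$\big(1-\langle\sqrt g,\eta\rangle\big)\eta+(c/\hat c-1)\Pi\sqrt g.$$

The norm of this difference is at most

$$\tfrac12\|\sqrt g-\eta\|^2+|c-\hat c|\,\|\sqrt g-\eta\|\le4\|\hat u-\tilde u\|^2.$$

The result is therefore within total variation distance $C\sqrt N\,n^{-2/3}\to0$ of white noise with drift $\sqrt g$ and precision $N$. Nussbaum's theorem converts it into a sample of size $N$ from $g$. □

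*Proof of (ii).* Choose $0<V<V_m(B)$ with $\theta(1+V)>1$. Statement (c) of Theorem 2.1 fails for some $\psi\in W^m$. By the formula for the minimum in Step 2, failure is an open condition. So we may take $\psi$ smooth with bounded support, and normalize it by $\|\psi^{(m)}\|=L$. Every extension $w\in W^m(\mathbb R)$ of $\psi$ then satisfies

$$\|w^{(m)}\|^2\le(1+B)L^2\quad\Longrightarrow\quad\|w\|^2>(1+V)\|\psi\|^2.\tag{2.15}$$

Put $h=n^{-1/(2m)}$, $\psi_h(x)=h^{m-1/2}\psi(x/h)$ and $\tau=\int\psi_h=O(h^{m+1/2})$. For large $n$, the densities

$$f_\pm=1\pm(\psi_h-\tau)$$

satisfy $A_2$. Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$ denote the Hellinger affinity. A Taylor expansion gives

$$\rho(P_{f_+}^n,P_{f_-}^n)\to\exp(-\|\psi\|^2/2).\tag{2.16}$$

The sets $\mathcal G(f_\pm)$ are convex and compact in the uniform norm. Choose $g_\pm=q_\pm\tilde f_\pm\in\mathcal G(f_\pm)$ with the largest affinity $\rho_n$, where $q_\pm=1/\int\tilde f_\pm$. The admissible extensions are uniformly bounded, so $q_0\le q_\pm\le1$ with $q_0=1/(1+C\delta)$. Take $\delta$ so small that $\theta q_0(1+V)>1$. We claim that

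$$\liminf\,2n(1-\rho_n)\ge q_0(1+V)\|\psi\|^2.\tag{2.17}$$

It suffices to consider a subsequence along which $2n(1-\rho_n)=n\|\sqrt{g_+}-\sqrt{g_-}\|^2$ has a finite limit. On $(1/2,1)$ we have $g_\pm=q_\pm(1\mp\tau)$, so $\sqrt{q_+}-\sqrt{q_-}=O(h^m)$. Define

$$w_n(y)=\tfrac12h^{1/2-m}(\tilde f_+-\tilde f_-)(hy),\qquad y\in J/h.$$

Then $\|w_n^{(m)}\|^2\le(1+B)L^2$, and $w_n=\psi+O(h)$ on $(0,1/h)$, the error being a constant. Along a further subsequence, $w_n$ converges locally uniformly to an extension $w$ of $\psi$ with $\|w^{(m)}\|^2\le(1+B)L^2$. We may also assume that $q_+\to q\ge q_0$.

By Taylor's formula, $\tilde f_\pm(hy)\to1$ locally uniformly. Hence

$$h^{1/2-m}(\sqrt{g_+}-\sqrt{g_-})(hy)\to\sqrt q\,w(y).$$

Since $nh^{2m}=1$, Fatou's lemma gives $\lim2n(1-\rho_n)\ge q\|w\|^2$. In particular $w\in W^m(\mathbb R)$, and (2.15) proves (2.17).

We now use Le Cam's argument for convex classes [12, Ch. 16]. Let $Q_\pm$ be any mixtures of the laws $P_g^N$ with $g\in\mathcal G(f_\pm)$. Under $Q_\pm$, the conditional density of each observation given the earlier ones lies in $\mathcal G(f_\pm)$. Integrating out one observation at a time gives $\rho(Q_+,Q_-)\le\rho_n^N$. By (2.17),

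$$\limsup\rho_n^N\le\exp\big(-\theta q_0(1+V)\|\psi\|^2/2\big)<\exp(-\|\psi\|^2/2).$$

A Markov kernel cannot decrease affinity. Moving either argument of $\rho$ by $\varepsilon$ in total variation changes $\rho$ by at most $\sqrt{2\varepsilon}$. Consequently,

$$\rho(P_{f_+}^n,P_{f_-}^n)\le\rho_n^N+2\sqrt{2\Delta_n}.$$

Together with (2.16), this proves (ii). □

### 2.3. Reflections of High and Infinite Order

Let $B_m(V)$ be the inverse function of $V_m(B)$. Let $\mathcal I_\kappa$ be the integral operator on $L^2(0,\kappa)$ with kernel $\sum_{k\ge0}(xy)^k/(k!)^2$.

**Theorem 2.3.** *For each $V>0$ there is a unique $\kappa>0$ with $\|\mathcal I_\kappa\|^2=V$, and*

$$B_m(V)^{1/(2m)}\sim\Big(\frac{2m}{\pi\kappa}\Big)^2\qquad\text{as }m\to\infty.$$

*Proof.* Take any $\kappa>0$ and put $s=(\alpha\kappa)^{-2}$. We have $\alpha^kc_k\le1/k!$, and $\alpha^kc_k\to1/k!$ as $m\to\infty$. Also $\alpha/\sin\alpha(j+k+1)\le\pi/2$. By dominated convergence, $H(s)$, padded with zeros, converges in Hilbert–Schmidt norm to

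$$\left(\frac{\kappa^{j+k+1}}{j!\,k!\,(j+k+1)}\right)_{j,k\ge0}.$$

This is the Gram matrix of the functions $x^k/k!$ in $L^2(0,\kappa)$, so its norm is $\|\mathcal I_\kappa\|$. The entries show that this norm increases continuously and strictly from $0$ to $\infty$ with $\kappa$.

Since $\lambda$ is monotone, the solution of $\lambda(s)^2=V$ is asymptotic to $(\alpha\kappa)^{-2}$, where $\|\mathcal I_\kappa\|^2=V$. Finally, $B_m(V)=Vs^{2m}$. □

The reflection $E_s$ depends on $m$. When the smoothness is unknown, one wants a single operator that is a reflection of every order and satisfies

$$\|(Ef)^{(k)}\|\le C_k\|f^{(k)}\|\qquad\text{for all }k\ge0\text{ and }f\in W^k.\tag{2.18}$$

**Theorem 2.4.** *If a reflection of every order satisfies (2.18), then*

$$\sum_{k\ge1}C_k^{-1/(2k)}<\infty.\tag{2.19}$$

*Conversely, let $(C_k)$ be positive and log-convex and satisfy (2.19). Then some reflection of every order satisfies (2.18) with a constant multiple of $(C_k)$.*

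The bounds $C_k=B_k(V)^{1/2}$, each attainable separately, thus cannot be attained together. Even $C_k^{1/k}=O(k^2\log^2k)$ is impossible. On the other hand, a constant multiple of $C_k=\prod_{j\le k}j^2\log^{2+\varepsilon}(j+1)$ is attainable for every $\varepsilon>0$. Condition (2.19) is the failure of Carleman's condition for the Stieltjes moment problem, and the last part of the necessity proof follows his method [3]. The sufficiency proof adapts Stein's contour construction [17].

*Proof.* **Necessity.** Replace $E$ by a weak operator limit point of the averages

$$\frac1{2\ell}\int_{-\ell}^{\ell}U_{e^t}^{-1}EU_{e^t}\,dt,\qquad \ell\to\infty.$$

The limit commutes with dilations. For $f\in W^k$, the averages applied to $f$ are bounded in $W^k$, and hence converge weakly there. So the limit is still a reflection of every order and satisfies (2.18).

Take $f(x)=e^{-x}$ and $g=Ef$. Then $g$ belongs to every $W^k$, and $g^{(k)}(0)=1$ for all $k$. Split the Mellin integral at $1$ and expand $g$ at $0$. This continues $g^\sharp$ meromorphically to $\operatorname{Re}z>-1/2$, with simple poles at $k=0,1,\dots$ and residues $-1/k!$. It is bounded in closed vertical strips away from these poles, and (2.12) holds for $g$ by integration by parts. Since $f^\sharp(z)=\Gamma(-z)$, the quotient $M=g^\sharp/f^\sharp$ is holomorphic for $\operatorname{Re}z>-1/2$, and $M(k)=(-1)^k$.

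Apply (2.18) to finite combinations of the dilates $U_tf$. For $k\ge1$, Plancherel's identity gives

$$\int_{\operatorname{Re}z=k-1/2}|p(\operatorname{Im}z)|^2\,|z(z-1)\cdots(z-k+1)|^2\big(C_k^2|f^\sharp|^2-|g^\sharp|^2\big)\,|dz|\ge0$$

for every trigonometric polynomial $p$ with real frequencies. These polynomials are dense in $L^2$ of any finite measure on the line. Therefore

$$\mu_k:=\sup_{\operatorname{Re}z=k-1/2}|M(z)|\le C_k.$$

In each strip, $M$ grows at most exponentially. By the Phragmén–Lindelöf and three lines theorems, it is bounded between these lines and $(\mu_k)_{k\ge1}$ is log-convex. In particular, $\mu_{k-1}\le(\mu_1/\mu_2)\mu_k$ for $k\ge2$.

For $\operatorname{Re}\zeta\ge2$, put

$$\Psi(\zeta)=\frac{M(\zeta-1/2)+M(\zeta-3/2)}{\zeta^2\cos\pi\zeta}.$$

The numerator vanishes at the zeros of the cosine, so $\Psi$ is holomorphic. It is not identically zero. Otherwise $M(z+1)=-M(z)$, and $M$ would extend to a bounded entire function, which is incompatible with $M(k)=(-1)^k$.

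For $\operatorname{Re}w\ge0$, define

$$\Phi(w)=\int_{\operatorname{Re}\zeta=k}\Psi(\zeta)(1+w)^{-2\zeta}d\zeta,\qquad k\ge2.$$

We have $|\arg(1+w)|<\pi/2$ and $|\cos\pi(k+iy)|\ge e^{\pi|y|}/2$. So the integral converges, is independent of $k$ by Cauchy's theorem, and satisfies

$$|\Phi(w)|\le C\,C_k|1+w|^{-2k}\qquad(k\ge2),$$

with $C$ independent of $k$. By Fourier uniqueness, $\Phi\not\equiv0$. A nonzero bounded holomorphic function in a half-plane has a convergent logarithmic integral [7, Ch. II]:

$$\int_{\mathbb R}\frac{\log|\Phi(iy)|}{1+y^2}\,dy>-\infty.$$

Let $\nu(y)$ count the integers $k\ge2$ with $eC_k^{1/(2k)}\le y$. The bounds on $\Phi$ give $|\Phi(iy)|\le C'e^{-2\nu(y)}$ for $y>0$. Hence

$$\sum_{k\ge2}\frac1{\max\big(1,eC_k^{1/(2k)}\big)}=\int_1^\infty\frac{\nu(y)}{y^2}\,dy<\infty,$$

which implies (2.19).

**Sufficiency.** We may assume $C_0=1$. Put $\varepsilon_j=(C_{j-1}/C_j)^{1/2}$. Log-convexity gives $\varepsilon_j\le C_j^{-1/(2j)}$, so $\sum\varepsilon_j<\infty$. On $\mathbb C\setminus[0,\infty)$, define

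$$Q(t)=\prod_{j\ge1}\big(1+\varepsilon_j\sqrt{-t}\big)^{-2},\qquad \operatorname{Re}\sqrt{-t}>0.$$

Then $Q(-1)>0$, and

$$|Q(t)|\le\prod_j(1+\varepsilon_j^2|t|)^{-1}\le C_k|t|^{-k}\qquad\text{for all }k\ge0.$$

For $t>0$, put

$$\omega(t)=\frac{\operatorname{Im}Q(t+i0)}{\pi Q(-1)(1+t)}.$$

Cauchy's formula for $t^kQ(t)$ at $-1$, taken along both sides of the cut, gives $\int_0^\infty t^k\omega(t)\,dt=(-1)^k$. Thus

$$Ef(x)=\int_0^\infty f(xt)\,\omega(t)\,dt$$

has the derivatives at $0$ required of a mirror. By Minkowski's inequality and $\int_0^\infty t^{-1/2}(1+t)^{-1}dt=\pi$,

$$\|(Ef)^{(k)}\|\le\|f^{(k)}\|\int_0^\infty t^{k-1/2}|\omega(t)|\,dt\le\frac{C_k}{Q(-1)}\|f^{(k)}\|.$$

The same bounds show that the integral defining $Ef$ converges in $W^k$, which justifies the differentiations. □

## 3. COMPARISON WITH EXISTING REFLECTIONS

The case $m=2$ corresponds to the usual second order kernels. The frontier (2.3) is then

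$$V=\frac{(\sqrt{t+1}+\sqrt t)^2}{s^2},\qquad B=s^2(\sqrt{t+1}+\sqrt t)^2,\qquad t=\frac{s+s^{-1}}2.$$

For $s=1$ we get $V=B=3+2\sqrt2$, and the optimal reflection is

$$E_1f(x)=\frac{4(1+\sqrt2)}\pi\ \mathrm{p.v.}\!\int_0^\infty f(xy)\frac{\sqrt y}{1-y^4}\,dy.$$

We compare it with the two-term Hestenes reflections $a_1f(b_1x)+a_2f(b_2x)$. Their multipliers are $a_1b_1^z+a_2b_2^z$, so their exact constants are

$$V=\big(|a_1|b_1^{-1/2}+|a_2|b_2^{-1/2}\big)^2,\qquad B=\big(|a_1|b_1^{3/2}+|a_2|b_2^{3/2}\big)^2.$$

TABLE 1. Constants of reflections of order two, evaluated from the formulas above.

| Reflection | $B$ | $V$ | $1/(1+V)$ |
|---|---|---|---|
| $3f(x)-2f(2x)$ | 74.9 | 19.5 | 0.05 |
| Optimal, $s\approx2.97$ | 74.9 | 0.96 | 0.51 |
| $4f(x/2)-3f(x)$ | 19.5 | 74.9 | 0.01 |
| Optimal, $s\approx1.74$ | 19.5 | 2.15 | 0.32 |
| Optimal, $s=1$ | 5.83 | 5.83 | 0.15 |

At the same bias factor, the optimal reflection lowers the guaranteed variance factor $1+V$ of the two classical formulas about tenfold and twenty-fourfold, respectively.

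## 4. CONCLUSIONS

For Sobolev classes in one dimension, the cost of removing a known endpoint is described by the curve $V=V_m(B)$. On the half-line, one explicit reflection attains it for all linear estimators and all bandwidths. For densities on $[0,1]$ that are bounded below, with $m\ge2$, no randomized pseudo-data scheme improves on it.

This is the price of a guarantee that covers all procedures. A correction designed for one particular target may cost less. Theorem 2.2 leaves the critical value $\theta=\theta^*$ undecided, and Theorem 2.4 concerns linear reflections only.
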